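\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\title{A Short Proof of the Convergence of the\\ Accelerated Noisy Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agui\'e, Even and Massouli\'e that the Power Method with momentum keeps its accelerated rate under the noise levels tolerated by the ordinary Power Method. The proof follows one vector through the unnormalized iteration and records the lengths of its components inside and outside the leading eigenspace. These lengths satisfy opposite linear inequalities with the same nonnegative kernel. Subtracting a multiple of one inequality from the other decouples them, and the theorem follows by comparing two hyperbolic cosines. The argument is self-contained, keeps the original hypotheses and noise constant, and implies the original explicit iteration bound. With a different kernel, it also covers small momentum parameters.
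\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) asks for the span of the top $k$ eigenvectors of a positive semidefinite matrix $\bA$. In private, streaming and decentralized settings, each multiplication by $\bA$ comes with an error, and one needs to know how large these errors may be. Let $\Delta$ denote the relative eigengap and $\varepsilon$ the target accuracy. \citet{hardt14} showed that the Power Method converges in about $\Delta^{-1}\log(1/\varepsilon)$ steps under adversarial errors whose size is proportional to the gap. \citet{aguie26} proved that a momentum term lowers this to about $\Delta^{-1/2}\log(1/\varepsilon)$, under the same conditions up to constants. They also showed that the rate and the conditions are tight, and derived an accelerated algorithm for decentralized PCA.

The proofs of these two results differ greatly in length. That of \citet{hardt14} is a one-step estimate on a single vector. That of \citet{aguie26} goes through a proposition and eight lemmas, which involve a matrix Riccati recursion, a scalar majorant for it, and the partial fraction expansion of a generating function. We show that the accelerated theorem can also be proved one vector at a time, without these tools. Table~\ref{tab:comp} compares the two arguments.

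\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{th:main}. Here $a_t$ and $b_t$ are the lengths of the components of one unnormalized vector inside and outside the leading eigenspace.}
\label{tab:comp}
\smallskip
\begin{tabular}{p{0.24\textwidth}p{0.38\textwidth}p{0.28\textwidth}}
\toprule
Task & \citet{aguie26} & This paper\\
\midrule
Existence of the iterates & Matrix Riccati recursion (Prop.~C.3) & $a_t\geqslant a_0>0$\\ \addlinespace
Leading component & Scalar Riccati majorant and products of matrix norms (Lemmas C.7, C.8) & Triangle inequality for $a_t$\\ \addlinespace
Trailing component & Matrix recurrence and variation of constants (Lemmas C.4--C.6) & Variation of constants for one vector\\ \addlinespace
Accumulated noise and rate & Convolution inequality and partial fractions (Lemmas C.9--C.11) & Comparison of $a_t$ and $b_t-\varepsilon a_t/14$ with $\cosh$\\
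\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Noisy power method.}\quad From \citet[Claim~2.2 and Lemma~2.3]{hardt14} we take the idea of bounding the two components of a single vector, and the way of turning the noise conditions into the inequalities \eqref{eq:xi} below. \citet{balcan16} obtain bounds that depend on a wider eigengap when the iterate has more than $k$ columns. That setting is not treated here.

\medskip\noindent
\textbf{Momentum.}\quad \citet{xu18} analyze the Power Method with momentum through the Chebyshev recurrence satisfied by its unnormalized iterates. Adversarial noise was studied by \citet{mai19}, \citet{xu22} and \citet{xu23}, under other noise conditions. The closest work is \citet{aguie26}, which contains the only earlier proof of the theorem that we know of. Up to a change of basis, their two three-term matrix recurrences are the two blocks of our recurrence \eqref{eq:z}. Like them and \citet{xu23}, we expand the trailing block in Chebyshev polynomials. We use none of their lemmas.

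\medskip\noindent
\textbf{Inexact Chebyshev iteration.}\quad Our two tools, variation of constants and a discrete Gr\"onwall inequality, are classical. Their use for inexact Chebyshev iterations goes back at least to the work of \citet{golub88} on linear systems. An eigenvalue problem requires in addition a lower bound on the leading component, and control of the noise that this growing component feeds into the trailing one. These are the two places where our argument is new.

\subsection{Our Contributions}

\textbf{(i)} We reprove the main theorem of \citet{aguie26} at full strength, using two observations. First, the \emph{length} of the leading component satisfies a scalar three-term inequality, whatever the value of $k$. Second, a linear combination of the two lengths satisfies an inequality that involves only this combination.

\medskip\noindent
\textbf{(ii)} We show that the same proof gives their result for small momentum parameters, for which they give a separate argument.

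\subsection{Notations}

The matrix $\bA\succeq\mathbf 0$ is $d\times d$, with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_d\geqslant0$, and $1\leqslant k<d$. We split an orthonormal eigenbasis into its first $k$ vectors $\bU_k$ and the remaining ones $\bU_{-k}$. The corresponding diagonal matrices of eigenvalues are $\bLambda_k$ and $\bLambda_{-k}$. The set of $d\times k$ matrices with orthonormal columns is $\mathrm{St}(d,k)$. We write $\bX,\bR=\mathrm{QR}(\bY)$ when $\bY=\bX\bR$, with $\bX\in\mathrm{St}(d,k)$ and $\bR$ upper triangular with nonnegative diagonal. The Euclidean and spectral norms are both written $\norm{\cdot}$, and $x_+:=\max(x,0)$.

\subsection{Principal Angles Between Subspaces}

For $\bX\in\mathrm{St}(d,k)$, the largest principal angle $\theta_k(\bU_k,\bX)\in[0,\pi/2]$ is the angle whose cosine is the smallest singular value of $\bU_k^\top\bX$. Since $\norm{\bX\bv}=\norm{\bv}$ and $\norm{\bz}^2=\norm{\bU_k^\top\bz}^2+\norm{\bU_{-k}^\top\bz}^2$, we have
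\begin{equation}\label{eq:angles}
\cos\theta_k(\bU_k,\bX)=\min_{\bz}\frac{\norm{\bU_k^\top\bz}}{\norm{\bz}},
\qquad
\tan\theta_k(\bU_k,\bX)=\max_{\bz}\frac{\norm{\bU_{-k}^\top\bz}}{\norm{\bU_k^\top\bz}}.
\end{equation}
Here $\bz$ runs over the nonzero vectors in the range of $\bX$, and the second formula assumes that the cosine is positive.

\section{Accelerated Noisy Power Method}\label{sec:anpm}

Given $\bX_0\in\mathrm{St}(d,k)$, a momentum parameter $\beta>0$ and perturbations $\bXi_t\in\R^{d\times k}$, the Accelerated Noisy Power Method (ANPM) computes
\begin{equation}\label{eq:anpm}
\begin{aligned}
\bX_1,\bR_1&=\mathrm{QR}\big(\tfrac12\bA\bX_0+\bXi_0\big),\\
\bX_{t+1},\bR_{t+1}&=\mathrm{QR}\big(\bA\bX_t-\beta\bX_{t-1}\bR_t^{-1}+\bXi_t\big),\qquad t\geqslant1.
\end{aligned}
\end{equation}
The perturbations may depend on the iterates in any way.

\subsection{Main Result}

The following is Theorem~2.2 of \citet{aguie26}, with an explicit error bound at every step.

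\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1)$, $\bA\succeq\mathbf 0$ and $\beta>0$ with $\lambda_k>2\sqrt\beta\geqslant\lambda_{k+1}$. Suppose that $\cos\theta_k(\bU_k,\bX_0)>0$ and that, at each step $t\geqslant0$ of \eqref{eq:anpm},
\begin{align}
\norm{\bU_{-k}^\top\bXi_t}&\leqslant\tfrac1{32}(\lambda_k-2\sqrt\beta)\,\varepsilon,\label{eq:noise1}\\
\norm{\bU_k^\top\bXi_t}&\leqslant\tfrac1{32}(\lambda_k-2\sqrt\beta)\cos\theta_k(\bU_k,\bX_t).\label{eq:noise2}
\end{align}
Set $\Delta:=(\lambda_k-2\sqrt\beta)/\lambda_k$ and $h_t:=\tan\theta_k(\bU_k,\bX_t)$. Then every $\bR_t$ is invertible, and for all $t\geqslant0$,
\begin{equation}\label{eq:bound}
h_t\leqslant\frac{\varepsilon}{14}+\frac{(h_0-\varepsilon/14)_+}{\cosh(t\sqrt\Delta)}.
\end{equation}
In particular, $\sin\theta_k(\bU_k,\bX_t)\leqslant\varepsilon$ for all $t\geqslant T$, where $T:=0$ if $h_0\leqslant\varepsilon$, and otherwise
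\[
T:=\frac1{\sqrt\Delta}\Big(1+\log\frac{h_0}{\varepsilon}\Big).
\]
\end{theorem}

\noindent
\textbf{Convergence rate.}\quad \citet{aguie26} write their iteration count as $\mathcal O(\Delta^{-1/2}\log(h_0/\varepsilon))$, and specify it in their Theorem~C.2 as
\[
T':=\frac{\log(2h_0/\varepsilon)}{-\log(1-\sqrt\Delta/2)}.
\]
By convexity, $-\log(1-x/2)\leqslant x\log2$ on $[0,1]$. For $h_0>\varepsilon$ this gives $T'\geqslant\Delta^{-1/2}(1+\log_2(h_0/\varepsilon))\geqslant T$, and for $h_0\leqslant\varepsilon$ our conclusion holds at all times. Theorem~\ref{th:main} therefore implies the explicit version as well.

\medskip\noindent
\textbf{Early iterations.}\quad Inequality \eqref{eq:bound} takes the place of the estimate $h_t\leqslant\varepsilon/2+h_0(1-\sqrt\Delta/2)^t$ in their Lemma~C.10, which is slightly too strong for small $t$. For example, take $\bA=\mathrm{diag}(32/15,2)$, $k=\beta=h_0=1$, $\varepsilon=1/10$ and no noise. Then $\Delta=1/16$ and $h_1=15/16>1/20+7/8$. Their decentralized application uses the consequence $h_t\leqslant h_0+\varepsilon/2$ (in Lemma~D.3), and this does follow from \eqref{eq:bound}.

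\medskip\noindent
\textbf{Choice of $\beta$.}\quad The range $0<\beta<\lambda_{k+1}^2/4$ is treated in Appendix~\ref{app:small}.

\medskip\noindent
\textbf{Proof sketch.}\quad Rescale so that $\beta=1$, and write $\lambda_k=2+16\delta$. Fix $\bv\neq\mathbf 0$, and let $a_t$ and $b_t$ be the lengths of the components of $\bX_t\bR_t\cdots\bR_1\bv$ along $\bU_k$ and $\bU_{-k}$. Let $K$ denote summing a sequence twice. The iteration gives
\[
a\geqslant a_0+15\delta Ka,\qquad b\leqslant b_0+\delta K(\varepsilon a+b).
\]
For $u:=b-\varepsilon a/14$, subtraction yields $u\leqslant u_0+\delta Ku$. For small $\delta$, these inequalities say that $a_t$ grows at least like $\cosh(t\sqrt{15\delta})$, and $u_t$ at most like $\cosh(t\sqrt\delta)$. The ratio $u_t/a_t=b_t/a_t-\varepsilon/14$ is the quantity that \eqref{eq:bound} controls. Appendix~\ref{app:tools} proves the two facts about $K$ that we need, and Appendix~\ref{app:main} gives the complete proof.

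\section{Conclusion}

The convergence of ANPM under the noise conditions of \citet{hardt14} reduces to two scalar inequalities and their difference. The factors $\bR_t$ never need to be estimated, because the noise acting on a vector is proportional to the length of that vector. The eigenvalues above $\lambda_k$ never appear, because the leading component is only bounded from below. We do not address the extension to wider eigengaps proposed by \citet{aguie26}.

\appendix

\section{Useful Results on Three-Term Recurrences}\label{app:tools}

Sequences are indexed by $0\leqslant t\leqslant n$, and inequalities between sequences are termwise. Three-term relations are imposed for $0\leqslant t<n$, with the convention $y_{-1}:=y_1$. A prime on a sum means that the term $s=0$ is halved. For a real sequence $f$, define
\[
(Kf)_t:=\sideset{}{'}\sum_{0\leqslant s<t}(t-s)f_s .
\]
The operator $K$ is linear and has nonnegative weights, and $(Kf)_t$ involves only $f_0,\dots,f_{t-1}$.

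\begin{lemma}[Variation of constants]\label{lem:voc}
\leavevmode
\begin{enumerate}
\item[(i)] If real numbers satisfy $y_{t+1}-2y_t+y_{t-1}=f_t$, then $y=y_0+Kf$.
\item[(ii)] If vectors satisfy $\norm{\by_{t+1}-\bLambda\by_t+\by_{t-1}}\leqslant f_t$, where $\bLambda$ is diagonal with entries in $[0,2]$, then $\norm{\by_t}\leqslant\norm{\by_0}+(Kf)_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_t(x)$ and $q_t(x)$ solve $r_{t+1}=xr_t-r_{t-1}$ for $t\geqslant1$, starting from $(p_0,p_1)=(1,x/2)$ and $(q_0,q_1)=(0,1)$. With $\bm e_t:=\by_{t+1}-\bLambda\by_t+\by_{t-1}$, we have
\begin{equation}\label{eq:voc}
\by_t=p_t(\bLambda)\by_0+\sideset{}{'}\sum_{0\leqslant s<t}q_{t-s}(\bLambda)\bm e_s,
\end{equation}
since both sides agree at $t=0,1$ and obey the same recurrence afterwards. Now $p_t(2)=1$ and $q_t(2)=t$, which gives (i). For $x=2\cos\varphi\in[0,2)$, we have $|p_t(x)|=|\cos t\varphi|\leqslant1$ and $|q_t(x)|=|\sin t\varphi/\sin\varphi|\leqslant t$, which gives (ii).
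\end{proof}

\begin{lemma}[Discrete Gr\"onwall inequality]\label{lem:gronwall}
Let $\gamma\geqslant0$, and define $\omega(\gamma)\geqslant0$ by $2\cosh\omega(\gamma)=2+\gamma$. If a real sequence, of any sign, satisfies $y\leqslant y_0+\gamma Ky$, then $y_t\leqslant y_0\cosh(t\,\omega(\gamma))$.
\end{lemma}

\begin{proof}
The sequence $w_t:=y_0\cosh(t\,\omega(\gamma))$ satisfies $w_{t+1}-2w_t+w_{t-1}=\gamma w_t$, so $w=y_0+\gamma Kw$ by Lemma~\ref{lem:voc}(i). Hence $y-w\leqslant\gamma K(y-w)$, and $y_t-w_t\leqslant0$ follows by induction on $t$.
\end{proof}

\section{Proofs for Section~\ref{sec:anpm}}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Dividing $\bA$, $\bXi_t$ and $\bR_t$ by $\sqrt\beta$ turns \eqref{eq:anpm} into the same iteration with momentum $1$. This preserves $\bX_t$, $\Delta$ and the hypotheses. We may thus assume that $\beta=1$, and we write $\lambda_k=2+16\delta$.

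\medskip\noindent
\textbf{Step 1: following one vector.}\quad Let $n\geqslant1$ be such that $\bR_1,\dots,\bR_{n-1}$ are invertible, so that the iteration is defined up to time $n$. Fix a nonzero $\bv_0\in\R^k$, and for $t\leqslant n$ set
\[
\bv_t:=\bR_t\cdots\bR_1\bv_0,\qquad \bz_t:=\bX_t\bv_t,\qquad a_t:=\norm{\bU_k^\top\bz_t},\qquad b_t:=\norm{\bU_{-k}^\top\bz_t}.
\]
By \eqref{eq:angles}, $a_0>0$ and $b_0\leqslant h_0a_0$. Since $\bz_{t+1}=\bX_{t+1}\bR_{t+1}\bv_t$ and $\bz_{-1}=\bz_1$, the iteration \eqref{eq:anpm} gives
\begin{equation}\label{eq:z}
\bz_{t+1}+\bz_{t-1}=\bA\bz_t+\bxi_t,\qquad 0\leqslant t<n,
\end{equation}
where $\bxi_0:=2\bXi_0\bv_0$ and $\bxi_t:=\bXi_t\bv_t$ for $t\geqslant1$. We have $\norm{\bv_t}=\norm{\bz_t}$ and $2\cdot\frac1{32}(\lambda_k-2)=\delta$. Conditions \eqref{eq:noise1}--\eqref{eq:noise2} and formula \eqref{eq:angles} therefore give
\begin{equation}\label{eq:xi}
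\begin{aligned}
\norm{\bU_k^\top\bxi_t}&\leqslant\delta\cos\theta_k(\bU_k,\bX_t)\norm{\bz_t}\leqslant\delta a_t,\\
\norm{\bU_{-k}^\top\bxi_t}&\leqslant\delta\varepsilon\norm{\bz_t}\leqslant\delta(\varepsilon a_t+b_t).
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{Step 2: the leading component.}\quad Multiply \eqref{eq:z} by $\bU_k^\top$. The triangle inequality gives
\[
a_{t+1}+a_{t-1}\geqslant\norm{\bLambda_k\bU_k^\top\bz_t}-\norm{\bU_k^\top\bxi_t}\geqslant(\lambda_k-\delta)a_t=(2+15\delta)a_t .
\]
By Lemma~\ref{lem:voc}(i), and then Lemma~\ref{lem:gronwall} applied to $-a$,
\begin{equation}\label{eq:a}
a\geqslant a_0+15\delta Ka,\qquad a_t\geqslant a_0\cosh(t\,\omega(15\delta)).
\end{equation}
In particular $a_n>0$ for every $\bv_0\neq\mathbf 0$. The product of $k\times k$ matrices $(\bU_k^\top\bX_n)\bR_n\cdots\bR_1$ is thus invertible, and so is each factor. By induction on $n$, all $\bR_t$ are invertible, all $h_t$ are finite, and $n$ may be taken arbitrarily large.

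\medskip\noindent
\textbf{Step 3: the trailing component.}\quad Multiply \eqref{eq:z} by $\bU_{-k}^\top$. The entries of $\bLambda_{-k}$ lie in $[0,2]$, so Lemma~\ref{lem:voc}(ii) and \eqref{eq:xi} give
\[
b\leqslant b_0+\delta K(\varepsilon a+b).
\]
Subtract $\varepsilon/14$ times the first inequality of \eqref{eq:a}. For $u:=b-\varepsilon a/14$, the result is
\[
u\leqslant u_0+\delta K\big(\varepsilon a+b-\tfrac{15}{14}\varepsilon a\big)=u_0+\delta Ku .
\]
Lemma~\ref{lem:gronwall} now gives $u_t\leqslant u_0\cosh(t\,\omega(\delta))$, where $u_0\leqslant(h_0-\varepsilon/14)_+\,a_0$. Dividing by $a_t$ and using \eqref{eq:a},
\begin{equation}\label{eq:ratio}
\frac{b_t}{a_t}\leqslant\frac\varepsilon{14}+\Big(h_0-\frac\varepsilon{14}\Big)_+\frac{\cosh(t\,\omega(\delta))}{\cosh(t\,\omega(15\delta))}.
\end{equation}
As $\bv_0$ varies, $\bz_t$ runs over all nonzero vectors in the range of $\bX_t$. By \eqref{eq:angles}, the right-hand side of \eqref{eq:ratio} therefore bounds $h_t$.

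\medskip\noindent
\textbf{Step 4: the rate.}\quad For $0<\gamma\leqslant15\delta$ we have $\gamma+4\leqslant2\lambda_k$, so $\omega'(\gamma)=(\gamma(\gamma+4))^{-1/2}\geqslant(2\lambda_k\gamma)^{-1/2}$. Since $\delta/\lambda_k=\Delta/16$ and $(\sqrt{15}-1)^2=16-2\sqrt{15}>8$,
\[
\omega(15\delta)-\omega(\delta)\geqslant\int_\delta^{15\delta}\frac{d\gamma}{\sqrt{2\lambda_k\gamma}}=(\sqrt{15}-1)\sqrt{\Delta/8}\geqslant\sqrt\Delta .
\]
As $\cosh(x+y)\geqslant\cosh x\cosh y$ for $x,y\geqslant0$, inequality \eqref{eq:ratio} yields \eqref{eq:bound}.

If $h_0\leqslant\varepsilon$, then \eqref{eq:bound} gives $h_t\leqslant\max(h_0,\varepsilon/14)\leqslant\varepsilon$ for all $t$. Otherwise, for $t\geqslant T$,
\[
h_t\leqslant\frac{\varepsilon}{14}+2h_0e^{-t\sqrt\Delta}\leqslant\Big(\frac1{14}+\frac2e\Big)\varepsilon<\varepsilon .
\]
Since $\sin\theta_k(\bU_k,\bX_t)\leqslant h_t$, the theorem is proved. \qed

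\subsection{Small Momentum Parameters}\label{app:small}

This section is not needed for Theorem~\ref{th:main}. It recovers Theorem~C.12 of \citet{aguie26}, whose iteration count is of order $\lambda_k^+/(\lambda_k^+-\lambda_{k+1}^+)$ times $\log(2h_0/\varepsilon)$, where $\lambda^+:=\frac12(\lambda+\sqrt{\lambda^2-4\beta})$.

\begin{theorem}\label{th:small}
Let $\varepsilon\in(0,1)$, $\bA\succeq\mathbf 0$ and $\lambda_k>\lambda_{k+1}>2\sqrt\beta>0$. Suppose that $\cos\theta_k(\bU_k,\bX_0)>0$, and that \eqref{eq:noise1}--\eqref{eq:noise2} hold with $\lambda_k-\lambda_{k+1}$ in place of $\lambda_k-2\sqrt\beta$. Then the conclusions of Theorem~\ref{th:main} hold with $\sqrt\Delta$ replaced by
\[
\tau:=\frac78\cdot\frac{\lambda_k-\lambda_{k+1}}{\sqrt{\lambda_k^2-4\beta}}\;\geqslant\;\frac7{16}\cdot\frac{\lambda_k^+-\lambda_{k+1}^+}{\lambda_k^+}.
\]
\end{theorem}

\begin{proof}
Rescale to $\beta=1$, set $\mu:=\lambda_{k+1}>2$, and write $\lambda_k=\mu+16\delta$. Redefine $K$ and $\omega$ by
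\[
(Kf)_t:=\sideset{}{'}\sum_{0\leqslant s<t}q_{t-s}(\mu)f_s,\qquad 2\cosh\omega(\gamma)=\mu+\gamma .
\]
For $x=2\cosh\psi\geqslant2$, both $p_t(x)=\cosh t\psi$ and $q_t(x)=\sum_{j=0}^{t-1}\cosh((t-1-2j)\psi)$ are nondecreasing in $x$. Together with the bounds on $[0,2]$, this gives $|p_t|\leqslant p_t(\mu)$ and $|q_t|\leqslant q_t(\mu)$ on $[0,\mu]$.

By \eqref{eq:voc}, Lemma~\ref{lem:voc} thus holds with $\mu$ in place of $2$, once the terms $y_0$ and $\norm{\by_0}$ in its conclusions are multiplied by $p_t(\mu)$. Lemma~\ref{lem:gronwall} then holds, with the same proof and conclusion, under the hypothesis $y_t\leqslant p_t(\mu)y_0+\gamma(Ky)_t$. Step~1 is unchanged. Since $\lambda_k-\delta=\mu+15\delta$, Steps~2 and~3 give
\[
a_t\geqslant p_t(\mu)a_0+15\delta(Ka)_t,\qquad u_t\leqslant p_t(\mu)u_0+\delta(Ku)_t,
\]
and hence the invertibility of the $\bR_t$ and the bound \eqref{eq:ratio}. In Step~4 we use instead
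\[
\omega(15\delta)-\omega(\delta)=\int_{\mu+\delta}^{\lambda_k-\delta}\frac{dx}{\sqrt{x^2-4}}\geqslant\frac{14\delta}{\sqrt{\lambda_k^2-4}}=\tau .
\]
Finally, let $\rho:=\lambda_k^+$ and $\sigma:=\lambda_{k+1}^+$, so that $\rho>\sigma>1$, $\lambda_k=\rho+1/\rho$ and $\mu=\sigma+1/\sigma$. The lower bound on $\tau$ follows from
\[
\lambda_k-\mu=(\rho-\sigma)\Big(1-\frac1{\rho\sigma}\Big)\geqslant(\rho-\sigma)\Big(1-\frac1\rho\Big),
\qquad
\sqrt{\lambda_k^2-4}=\rho-\frac1\rho\leqslant2\rho\Big(1-\frac1\rho\Big).\qedhere
\]
\end{proof}

\end{document}
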